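# The Exact Value of Alternation in Bilinear Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating (Gauss–Seidel) updates often outperform simultaneous (Jacobi) updates when the update rule is held fixed. We compare the best alternating method with the best simultaneous one on bilinear zero-sum games, at an equal number of partial gradient evaluations. For deterministic methods there is no gain: the optimal worst-case errors are equal for every even number of rounds. However, one coin toss that decides which player moves first breaks this barrier. Asymptotically, it multiplies the optimal mean squared gradient norm by $\pi/4$ and the optimal mean squared distance by $1/2$. Both constants are best possible, and randomized simultaneous methods gain nothing.

## 1 Introduction

Gradient methods for a min-max problem $\min_x\max_y f(x,y)$ come in two styles. In the *Jacobi* style the two players move at the same time. In the *Gauss–Seidel* (GS) style each player sees the other's latest move. A round costs one evaluation of $\nabla_xf$ and one of $\nabla_yf$ in either case, and there is considerable evidence in favor of GS updates (Gidel et al., 2019; Zhang et al., 2022; Lee et al., 2024).

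For bilinear games, Zhang & Yu (2020) proposed to look for an analogue of the theorem of Stein & Rosenberg (1948), which compares the two styles for linear systems. They showed that GS updates usually enlarge the convergence regions of extra-gradient (EG), optimistic gradient and momentum methods. They also tuned these methods, obtaining exponents $1-\Theta(1/\kappa^2)$ at condition number $\kappa$. Their comparisons concern particular update rules, so they leave open whether the advantage survives when each style may use its best rule.

The Jacobi side of this question is settled. Chebyshev iterations are exactly optimal (Nemirovsky, 1992; Yoon & Ryu, 2021; Shugart & Altschuler, 2025), and the best exponent per round is $\sqrt{(\kappa-1)/(\kappa+1)}$ (Azizian et al., 2020). These lower bounds count the degree of a polynomial in the game matrix. A GS method raises that degree twice per round, so for GS methods they lose a factor of two in the number of rounds. The more recent bounds of Kovalev & Borodich (2024), Li & Grigas (2026) and Dereziński et al. (2026) cover wider classes of problems or algorithms, but they are also tight only up to constant factors. Such a factor is exactly what is at stake here.

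We address three questions:

- Can a deterministic GS method beat the best Jacobi method?
- Does randomization change the answer?
- If it does, what is the largest possible gain?

**Contributions** Table 1 collects the answers. In §3 we show that no deterministic method beats the Jacobi optimum at an even horizon, even if it chooses its query points and their order adaptively. In §4 we construct a strictly alternating method that does beat it, using one random bit, and we prove matching lower bounds for all randomized methods. Thus neither alternation nor randomization helps by itself, but the two help together. For instance, a relative root mean square gradient norm $\epsilon$ requires $1/\epsilon+O(1)$ rounds with either one, and $\sqrt\pi/(2\epsilon)+O(1)$ rounds with both.

**Table 1:** Optimal worst-case errors after an even number $T$ of rounds, where $\tanh\theta=1/\kappa$. The errors are defined in §2, and $o(1)$ refers to $T\to\infty$. For GS methods, counting degrees gives only the lower bounds $(2T+1)^{-2}$ and $\operatorname{sech}^2(2T\theta)$.

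| Methods | Gradient error | Distance error | Reference |
|---|---|---|---|
| Jacobi, deterministic or randomized | $(T+1)^{-2}$ | $\operatorname{sech}^2(T\theta)$ | known; see Theorem 2.2 |
| GS, deterministic | $(T+1)^{-2}$ | $\operatorname{sech}^2(T\theta)$ | Theorem 3.2 |
| GS, randomized | $(\frac\pi4+o(1))(T+1)^{-2}$ | $(\frac12+o(1))\operatorname{sech}^2(T\theta)$ | Theorems 4.1–4.3 |

## 2 Preliminaries

We consider games
$$f(x,y)=x^\top Ey+b^\top x+c^\top y,\qquad x,y\in\mathbb R^n,$$
with $E$ invertible. If $z^*=(x^*,y^*)$ is the saddle point, then
$$\nabla_xf(y)=E(y-y^*),\qquad \nabla_yf(x)=E^\top(x-x^*).$$
After a translation, the starting point is $z^{(0)}=0$.

**Methods** A *query* returns one of the two partial gradients at a chosen point. A method sees the game only through queries and finally outputs a point $\hat z=(\hat x,\hat y)$. Its choices may be arbitrary measurable functions of the earlier answers and, if it is randomized, of a random seed. We impose no linearity, memory or span restriction.

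A *Jacobi method* with $T$ rounds makes one query of each kind per round, and chooses both points before seeing either answer. A *GS method* with $T$ rounds makes $2T$ queries one at a time, and chooses the kind of each query freely. This class contains all Jacobi methods and all strictly alternating methods.

**Errors** The *gradient error* and the *distance error* of a method are
$$\sup_{\|E\|\le1}\frac{\mathbb E\|\nabla f(\hat z)\|^2}{\|z^*\|^2}\qquad\text{and}\qquad \sup_{\mathrm{Sv}(E)\subset[1/\kappa,1]}\frac{\mathbb E\|\hat z-z^*\|^2}{\|z^*\|^2}.$$
Here $\mathrm{Sv}(E)$ is the set of singular values, and the suprema run over all dimensions and all games with $z^*\ne0$. The method knows $T$ and $\kappa>1$. We define
$$\theta=\operatorname{artanh}\frac1\kappa,\qquad \varepsilon_T=\frac1T\tan\frac{\pi}{4T}\sim\frac{\pi}{4T^2}.$$

**Extremal polynomials** Let $C_k$ be the Chebyshev polynomial of degree $k$, and put
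$$t(s)=\frac{\kappa^2+1-2\kappa^2s}{\kappa^2-1},\qquad d_T(s)=-C_T\big(\chi_T-(1+\chi_T)s\big),\qquad \chi_T=\cos\frac\pi{2T}.$$
Then $t(0)=\cosh2\theta$, $d_T(0)=0$ and $d_T'(0)=1/\varepsilon_T$. We use three classical polynomials $\psi_*$ of degree $k$ with $\psi_*(0)=1$.

| Case | Interval | Weight $\omega(s)$ | $\psi_*(s)$ | $\varepsilon=\max\lvert\omega\psi_*\rvert$ |
|---|---|---|---|---|
| (i) | $[\kappa^{-2},1]$ | $1$ | $C_k(t(s))/\cosh(2k\theta)$ | $\operatorname{sech}(2k\theta)$ |
| (ii) | $(0,1]$ | $\sqrt s$ | $(-1)^kC_{2k+1}(\sqrt s)/((2k+1)\sqrt s)$ | $1/(2k+1)$ |
| (iii) | $(0,1]$ | $s$ | $\varepsilon_{k+1}d_{k+1}(s)/s$ | $\varepsilon_{k+1}$ |

Their optimality has a standard dual form (proof in Appendix A.1):

**Lemma 2.1.** *In each case there are points $s_j$ in the interval and probabilities $w_j$ such that $\sum_jw_j\,\omega(s_j)|\psi(s_j)|\ge\varepsilon$ for every polynomial $\psi$ with $\deg\psi\le k$ and $\psi(0)=1$.*

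The next result passes from methods to $2\times2$ polynomial matrices (proof in Appendix A.2). Its point is that alternation can double the degree of the entries, but cannot raise the degree of the determinant. Let $\mathcal R_T$ be the set of real $2\times2$ polynomial matrices $R(\sigma)$ with even diagonal entries, odd off-diagonal entries, $R(0)=I$ and $\deg\det R\le2T$.

**Theorem 2.1 (reduction to polynomials).** *Fix finitely many $\sigma_j\in(0,1]$ and probabilities $w_j$. Every randomized GS method with $T$ rounds has gradient error at least*
$$\inf_{R\in\mathcal R_T}\ \frac12\sum_jw_j\,\sigma_j^2\,\|R(\sigma_j)\|_F^2 .$$
*If all $\sigma_j\ge1/\kappa$, the same expression without the factors $\sigma_j^2$ bounds the distance error from below. For Jacobi methods, the entries of $R$ may further be restricted to degree at most $T$.*

The use of random rotations to reduce adaptive algorithms to Krylov methods follows Chewi et al. (2024); see also Dereziński et al. (2026). The bound on the determinant is an instance of the McMillan degree bound of linear systems theory. These tools recover the Jacobi benchmark (proof in Appendix A.3):

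**Theorem 2.2 (Jacobi optimal).** *Let $k=\lfloor T/2\rfloor$. The optimal gradient and distance errors of Jacobi methods with $T$ rounds are $(2k+1)^{-2}$ and $\operatorname{sech}^2(2k\theta)$, with or without randomization.*

We claim no novelty for Theorem 2.2. The deterministic values are in the works cited in §1, and Yoon & Ryu (2021) point out that their bound extends to randomized methods.

## 3 Exact bounds for deterministic methods

Finding the saddle point means solving two linear systems, $Ey=-b$ and $E^\top x=-c$. A GS method can divide its queries unevenly between them, or mix the two systems in one query. We handle all such strategies with an adversary that keeps two games consistent with its answers. The proofs of the following theorems are in Appendices B.1 and B.2.

**Theorem 3.1 (two indistinguishable games).** *Let $N\ge2$ and $n\ge2N+1$. For every deterministic method making $N$ queries there are games $f_+$ and $f_-$ on $\mathbb R^n\times\mathbb R^n$, with singular values in $[1/\kappa,1]$, on which it receives the same answers. Their saddle points $z_\pm$ and the common output $\hat z$ satisfy*
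$$\langle\hat z,z_+\rangle=\langle\hat z,z_-\rangle,\qquad 0<\|z_-\|\le\tanh(N\theta/2)\,\|z_+\|.$$

The game $f_+$ is hard for the distance, and $f_-$ is hard for the gradient.

**Theorem 3.2 (deterministic GS optimal).** *Every deterministic GS method with $T\ge1$ rounds has gradient error at least $(T+1)^{-2}$ and distance error at least $\operatorname{sech}^2(T\theta)$. For even $T$, each bound is attained by a Jacobi method.*

For odd $T$, the best Jacobi method with $T+1$ rounds is already better than these bounds. Deterministic alternation therefore never saves more than one round.

**Remark** One Jacobi EG step uses four queries. Zhang & Yu (2020, Theorem 4.1) find that its optimal exponent is $(\kappa^2-1)/(\kappa^2+1)=\operatorname{sech}2\theta$, and that GS EG does no better. The case $T=2$ of Theorem 3.2 shows that no deterministic use of four queries contracts the distance by a better factor.

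Resisting oracles go back to Nemirovsky & Yudin (1983). Ours borrows two classical devices from operator theory: unitary completions of partial isometries, and the elementary factors of Potapov (1955). The usual approach of rotating a single fixed game is not enough here, since §4 shows that the bounds of Theorem 3.2 fail for randomized methods.

## 4 Optimal randomized methods

We begin with the lower bound, which follows from Theorem 2.1 and the inequality $\frac12\|R\|_F^2\ge|\det R|$. All proofs for this section are in Appendix C.

**Theorem 4.1 (randomized lower bound).** *Every randomized GS method with $T$ rounds has gradient error at least $\varepsilon_{T+1}$ and distance error at least $\operatorname{sech}(2T\theta)$.*

In particular, no order of updates improves the worst-case exponent $e^{-\theta}=\sqrt{(\kappa-1)/(\kappa+1)}$. The bounds of Theorem 4.1 are asymptotically $\pi/4$ and $1/2$ times those of Theorem 3.2. The following method shows that these smaller constants are the true ones.

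**Coin-toss GS** Fix step sizes $\alpha_t,\beta_t>0$ and real weights $\gamma_0,\dots,\gamma_T$ with sum one. Toss a fair coin. On heads, compute for $t=1,\dots,T$
$$x^{(t)}=x^{(0)}-\alpha_t\nabla_xf(y^{(t-1)}),\qquad y^{(t)}=y^{(0)}+\beta_t\nabla_yf(x^{(t)}),\tag{4.1}$$
and output $(\sum_t\gamma_tx^{(t)},\,y^{(T)})$. On tails, exchange the roles of the players:
$$y^{(t)}=y^{(0)}+\alpha_t\nabla_yf(x^{(t-1)}),\qquad x^{(t)}=x^{(0)}-\beta_t\nabla_xf(y^{(t)}),\tag{4.2}$$
and output $(x^{(T)},\,\sum_t\gamma_ty^{(t)})$. Every step starts from the initial point, which is an extreme form of anchoring (Halpern, 1967; Yoon & Ryu, 2021).

The next lemma reduces the tuning of this method to the choice of two scalar polynomials. They play the roles of $\frac12\|R\|_F^2$ and $\det R$. We write $S=\operatorname{diag}(EE^\top,E^\top E)$.

**Lemma 4.1.** *Let $\Phi,\Delta$ be real polynomials such that*
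$$\deg\Phi=2T,\quad\deg\Delta\le T,\quad\Phi\ge|\Delta|\text{ on }[0,\infty),\quad\Phi(0)=\Delta(0)=1,\quad\Phi'(0)\ne\Delta'(0).$$
*Then the parameters of coin-toss GS can be chosen so that, on every game,*
$$\mathbb E\|\hat z-z^*\|^2=\langle z^*,\Phi(S)z^*\rangle,\qquad\mathbb E\|\nabla f(\hat z)\|^2=\langle z^*,S\Phi(S)z^*\rangle.$$

The parameters are computed from the roots of $\Phi\pm\Delta$. Explicit choices of $\Phi$ and $\Delta$ give our two upper bounds.

**Theorem 4.2 (gradient optimal).** *For every $T\ge8$, coin-toss GS with suitable parameters has gradient error at most $\varepsilon_T<(T+1)^{-2}$. Hence the optimal gradient error of randomized GS methods lies in $[\varepsilon_{T+1},\varepsilon_T]$.*

**Theorem 4.3 (distance optimal).** *Fix $\kappa>1$. As $T\to\infty$, coin-toss GS with suitable parameters has distance error*
$$\big(1+O(T^{-1/2})\big)\operatorname{sech}(2T\theta)=\big(\tfrac12+o(1)\big)\operatorname{sech}^2(T\theta).$$

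**Remark** The error of a deterministic linear method is governed by the larger squared singular value of $R(\sigma)$. The coin replaces it with the mean of the two squared singular values. Alternation then supplies entries of high enough degree to keep this mean close to the bound imposed by the determinant.

In smooth convex minimization, a recent preprint (arXiv:2612.42935) uses one coin flip to beat the optimal guarantee of fixed-step methods. Our separation is from all deterministic methods, and its size is optimal among all randomized ones.

## 5 Conclusions

We have compared Jacobi and GS updates on bilinear games at the level of optimal methods. The advantage of alternation that holds for particular update rules disappears for the best deterministic methods. It returns, with the sharp constants $\pi/4$ and $1/2$, when the first mover is chosen at random.

Our results concern exact arithmetic and unrestricted dimension. The parameters of coin-toss GS depend on the horizon, its weights are not required to be positive, and we have not studied its numerical stability. A stable implementation would be useful. It also remains to find the exact deterministic value for odd $T$ and the exact randomized value for finite $T$, and to decide whether a random first mover helps in general convex-concave games.

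## A Proofs in Section 2

### A.1 Proof of Lemma 2.1

In each case the extrema of the Chebyshev polynomial give points $0<s_0<\dots<s_k$ in the interval with $\omega(s_j)\psi_*(s_j)=(-1)^j\varepsilon$. Let $L_j$ be the Lagrange basis for these points, so that $L_j(0)$ has sign $(-1)^j$. Put $w_j=\varepsilon|L_j(0)|/\omega(s_j)$. Then $\sum_jw_j=\sum_jL_j(0)\psi_*(s_j)=1$, and
$$\sum_jw_j\,\omega(s_j)|\psi(s_j)|=\varepsilon\sum_j|L_j(0)\psi(s_j)|\ge\varepsilon|\psi(0)|=\varepsilon.\qquad\square$$

### A.2 Proof of Theorem 2.1: Reduction to polynomials

**A random game** Let $J$ be the number of points, let $N=2T$, and let $m$ be large. Identify $\mathbb R^{Jm}$ with the space of $J\times m$ matrices. Let $E_0$ be left multiplication by $D=\operatorname{diag}(\sigma_j)$. Put $x_0^*=ae_1^\top$ and $y_0^*=ae_2^\top$, where $a_j=\sqrt{w_j/2}$.

Draw independent Haar orthogonal maps $O_x,O_y$ of $\mathbb R^{Jm}$, and use the game
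$$E=O_xE_0O_y^\top,\qquad x^*=O_xx_0^*,\qquad y^*=O_yy_0^*.$$
It has $\|z^*\|=1$. On a query at $y$, the oracle computes the *internal point* $y'=O_y^\top y$ and the *internal answer* $g'=D(y'-y_0^*)$, and returns $O_xg'$. Queries at $x$ are symmetric. In a Jacobi round, both internal points are computed first. At the end we compute the internal points $\hat x',\hat y'$ of the output.

**Lazy sampling** Fix the seed of the method. Each product with $O_x$, $O_y$ or a transpose is taken at a vector determined by the earlier products. By induction and invariance of Haar measure, the two maps are conditionally independent given those products, and each is uniform among the orthogonal maps consistent with them.

Suppose $O_y$ has been revealed on a subspace $\mathcal A$. Then $O_y^\top y$ is a vector of $\mathcal A$ plus a multiple of a uniform unit vector of $\mathcal A^\perp$. We generate this unit vector by projecting a fresh standard Gaussian $J\times m$ matrix onto $\mathcal A^\perp$ and normalizing. We treat $O_x$ in the same way. In total this uses $N+2$ independent Gaussian matrices. By induction, every internal point $x'$ lies in the span of these matrices and the earlier internal answers for $\nabla_xf$. The same holds for $y'$ and $\nabla_yf$.

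Let $\Pi$ be the orthogonal projector of $\mathbb R^m$ onto the orthogonal complement of all rows of the Gaussian matrices. Right multiplication by $\Pi$ annihilates these matrices and commutes with $E_0$.

**Polynomials** For a row $r=(r_1,r_2)$ of polynomials in $\sigma$, write
$$[r]=-\big(r_1(D)x_0^*+r_2(D)y_0^*\big)\Pi.$$
We assign a row to each point and each answer inductively. We have $(x'-x_0^*)\Pi=[r]$, where $r$ is $(1,0)$ plus a combination of the rows of earlier answers for $\nabla_xf$. Similarly $(y'-y_0^*)\Pi=[r]$, where $r$ is $(0,1)$ plus a combination of the rows of earlier answers for $\nabla_yf$. The answer to a point with row $r$ gets the row $\sigma r$, and its product with $\Pi$ equals $[\sigma r]$.

Let $R$ consist of the rows of $\hat x'$ and $\hat y'$. By induction it has the required parities, and $R(0)=I$. For a Jacobi method its entries have degree at most $T$.

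Let $\mathcal L_k$ be the span of $(1,0)$, $(0,1)$ and the rows of the first $k$ answers. We claim that $\deg\det(r,r')\le k$ for all $r,r'\in\mathcal L_k$. This is clear for $k=0$. The $k$-th answer has row $\sigma v$ with $v\in\mathcal L_{k-1}$. By bilinearity and $\det(\sigma v,\sigma v)=0$, every such determinant is a combination of terms $\det(u,u')$ and $\sigma\det(v,u')$ with $u,u'\in\mathcal L_{k-1}$. This proves the claim, so $R\in\mathcal R_T$.

**The error** Stacking the $j$-th rows of $(\hat x'-x_0^*)\Pi$ and $(\hat y'-y_0^*)\Pi$ gives $-a_jR(\sigma_j)[e_1\ e_2]^\top\Pi$. Its squared norm is at least $\frac12\lambda w_j\|R(\sigma_j)\|_F^2$, where $\lambda\ge0$ is the smallest eigenvalue of the leading $2\times2$ block of $\Pi$. For the gradient, these rows are multiplied by $\sigma_j$.

Multiplication by $\Pi$ does not increase norms. Hence the squared error is always at least $\lambda$ times the stated infimum. By rotational invariance of $\Pi$,
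$$\mathbb E\lambda\ge1-\mathbb E\big[(I-\Pi)_{11}+(I-\Pi)_{22}\big]\ge1-2J(N+2)/m.$$
Average over the seed, bound the average over games by the supremum, and let $m\to\infty$. $\square$

### A.3 Proof of Theorem 2.2: Optimal Jacobi methods

The diagonal entries of $R$ have the form $\psi(\sigma^2)$ with $\deg\psi\le k$ and $\psi(0)=1$. Lemma 2.1 and Jensen's inequality give $\sum_jw_j\,\omega(s_j)^2\psi(s_j)^2\ge\varepsilon^2$. Theorem 2.1 with $\sigma_j=\sqrt{s_j}$, in cases (ii) and (i), gives the lower bounds.

For the upper bounds, let $H=\begin{bmatrix}0&E\\E^\top&0\end{bmatrix}$. A first round at the origin returns $-Hz^*$, and each later round yields one product with $H$. So $T$ rounds suffice to form $\hat z=(I-\psi_*(H^2))z^*$. Cases (ii) and (i) give the stated errors. $\square$

## B Proofs in Section 3

### B.1 Proof of Theorem 3.1: Two indistinguishable games

Put $\rho=e^{-2\theta}$, so that $(1-\rho)/(1+\rho)=1/\kappa$. We build games with singular values in $[1-\rho,1+\rho]$. Dividing all answers by $1+\rho$ then gives the theorem.

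Let $V_x$ and $V_y$ be the spans of the answers given so far for $\nabla_xf$ and $\nabla_yf$. In Steps 1–4 we assume that each query point or output $x$ lies in the current $V_x$, and each $y$ in the current $V_y$. Step 5 removes this assumption.

**Step 1: the adversary** The adversary keeps a Euclidean space $\mathcal W$, a linear map $W$ on it, and isometries $B,P,Q:\mathbb R^2\to\mathcal W$ such that
$$W^\top W=I-PP^\top,\qquad WW^\top=I-QQ^\top.\tag{B.1}$$
In particular $WP=0$ and $Q^\top W=0$. Initially $\mathcal W=\mathbb R^2$, $W=0$ and $B=P=Q=I$.

An *extension* along a unit vector $\xi\in\mathbb R^2$ adjoins a new unit vector $v\perp\mathcal W$, extends $W$ by zero, and makes one of two updates:
$$\begin{aligned}\text{forward:}&\quad W\leftarrow W+v(P\xi)^\top,&P&\leftarrow P(I-\xi\xi^\top)+v\xi^\top;\\ \text{backward:}&\quad W\leftarrow W+(Q\xi)v^\top,&Q&\leftarrow Q(I-\xi\xi^\top)+v\xi^\top.\end{aligned}$$
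Both preserve (B.1). For an old vector $w$, a forward extension replaces $P^\top w$ with $(I-\xi\xi^\top)P^\top w$. If $P^\top w=0$, then neither extension changes $P^\top w$ or $Ww$. The symmetric statements hold for $Q$ and $W^\top$.

The adversary answers a query at $y$ or at $x$ with, respectively,
$$g=(I-\rho W)y+Be_1,\qquad h=(I-\rho W^\top)x+Be_2.\tag{B.2}$$
After answering $g$, it extends backward with $\xi$ parallel to $Q^\top g$. After answering $h$, it extends forward with $\xi$ parallel to $P^\top h$. If the vector in question is zero, it takes $\xi$ orthogonal to the first $\xi$ used.

After every extension we thus have $V_x\subset\ker Q^\top$ and $V_y\subset\ker P^\top$. Consequently (B.2) remains true for all past queries as $W$ is updated.

The first two vectors $\xi$ are linearly independent. Indeed, by symmetry suppose the first query is at $y=0$. Its answer is $Be_1$, and the first $\xi$ is $\pm e_1$. A second query of the same kind has the same answer, so the second $\xi$ is $\pm e_2$. A second query of the other kind is at a point $x=\alpha Be_1$, and then $P^\top h=(\alpha,1)^\top$.

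**Step 2: two $2\times2$ matrices** Let $G=(I-\rho W)^{-1}$, and for an extension along $\xi$ let $\Lambda=I-(1-\rho)\xi\xi^\top$. We claim that
$$B^\top GB=I,\qquad P^\top GB=\Theta,\qquad B^\top GQ=\Xi,\qquad P^\top GQ=\Theta\Xi,\tag{B.3}$$
where initially $\Theta=\Xi=I$, a forward extension sets $\Theta\leftarrow\Lambda\Theta$, and a backward extension sets $\Xi\leftarrow\Xi\Lambda$.

To see this, mark the objects after a forward extension with primes. For an old vector $w$ we have $G'w=Gw+\rho(\xi^\top P^\top Gw)v$. Hence $B^\top G'w=B^\top Gw$ and $P'^\top G'w=\Lambda P^\top Gw$. The backward case is the transpose of this, which proves (B.3).

From now on all objects are those after the last query. There have been $N$ extensions, so $\dim\mathcal W=N+2$ and $\det\Theta\det\Xi=\rho^N$. Write $\Theta=O_1R_1$ and $\Xi=R_2O_2$, with $O_i$ orthogonal and $R_i$ upper triangular with positive diagonal. For each sign put
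$$\Omega=\pm O_2^\top O_1^\top,\qquad M=\Xi\Omega\Theta=\pm R_2R_1.$$
The diagonal entries $\mu_1,\mu_2$ of the contraction $R_2R_1$ lie in $(0,1]$, and $\mu_1\mu_2=\rho^N$.

In fact $\mu_i<1$. Otherwise $Mu=\pm u$ for a unit vector $u$, which forces $\|\Theta u\|=\|\Xi^\top u\|=1$. Each factor $\Lambda$ fixes $\xi^\perp$ and strictly shortens every other vector. So $u$ would be orthogonal to every $\xi$, contrary to Step 1.

**Step 3: the games** Let $X=\ker Q^\top$ and $Y=\ker P^\top$. Both have dimension $N$, and $W$ maps $Y$ isometrically onto $X$. For $w$ in the subspace $\mathcal L=\{w:Q^\top w=\Omega P^\top w\}$, the vectors $w-PP^\top w\in Y$ and $w-QQ^\top w\in X$ have equal norms. Hence there is an orthogonal map $U:Y\to X$ with
$$U(w-PP^\top w)=w-QQ^\top w\qquad(w\in\mathcal L).$$
Define $E=U-\rho W:Y\to X$. Its singular values lie in $[1-\rho,1+\rho]$.

Put $a=-(I-M)^{-1}e_1=-e_1/(1\mp\mu_1)$ and $\tilde y=G(-Be_1+Q\Omega\Theta a)$. By (B.3), $B^\top\tilde y=a$ and $P^\top\tilde y=\Theta a$. Therefore
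$$(I-\rho W)\tilde y+Be_1=Q\Omega P^\top\tilde y,\qquad B^\top\tilde y=-\frac{e_1}{1\mp\mu_1}.\tag{B.4}$$
Since $e_2$ is an eigenvector of $M^\top$, the transposed construction gives $\tilde x$ with
$$(I-\rho W^\top)\tilde x+Be_2=P\Omega^\top Q^\top\tilde x,\qquad B^\top\tilde x=-\frac{e_2}{1\mp\mu_2}.\tag{B.5}$$
Let $f_\pm$ be the game with matrix $E$ and saddle point $z_\pm=(x^*,y^*)$, where
$$x^*=\tilde x-QQ^\top\tilde x,\qquad y^*=\tilde y-PP^\top\tilde y.$$

We check that this game gives the answers (B.2). Let $y$ be a query with answer $g$, and put $w=y-\tilde y$. Since $P^\top y=0$, (B.2) and (B.4) give
$$(I-\rho W)w=g+Q\Omega P^\top w.$$
Applying $Q^\top$, and using $Q^\top W=0$ and $Q^\top g=0$, shows that $w\in\mathcal L$. As $w-PP^\top w=y-y^*$, we obtain
$$E(y-y^*)=w-QQ^\top w-\rho Ww=g.$$
In the same way (B.5) gives $E^\top(x-x^*)=h$ for every query $x$ with answer $h$.

**Step 4: norms and inner products** By (B.4), $\tilde y+Be_1=\rho Wy^*+Q\Omega P^\top\tilde y$, and the two terms on the right are orthogonal. Taking squared norms and using $\|\tilde y\|^2=\|y^*\|^2+\|P^\top\tilde y\|^2$ gives
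$$(1-\rho^2)\|y^*\|^2=-1-2\langle Be_1,\tilde y\rangle=\frac{1\pm\mu_1}{1\mp\mu_1}.$$
The same formula holds for $x^*$ with $\mu_2$. In particular $z_\pm\ne0$. Write $\mu_i=e^{-2\theta_i}$, so that $\theta_i>0$ and $\theta_1+\theta_2=N\theta$. By concavity of $\log\tanh$,
$$\frac{\|z_-\|^2}{\|z_+\|^2}=\frac{\tanh\theta_1+\tanh\theta_2}{\coth\theta_1+\coth\theta_2}=\tanh\theta_1\tanh\theta_2\le\tanh^2\frac{N\theta}2.$$

Next let $x$ be a query with answer $h$. From $P^\top h=0$, $Q^\top x=0$ and (B.4),
$$\langle h,y^*\rangle=\langle h,\tilde y\rangle=\langle x,(I-\rho W)\tilde y\rangle+\langle Be_2,\tilde y\rangle=-\langle x,Be_1\rangle.$$
This does not depend on the sign. Since $\hat y\in V_y$, neither does $\langle\hat y,y^*\rangle$. The same holds for $\langle\hat x,x^*\rangle$, so $\langle\hat z,z_+\rangle=\langle\hat z,z_-\rangle$.

**Step 5: arbitrary queries** Let $Z=\mathbb R^{n-N}$, and let $Z_k$ be the span of its first $k\le N+1$ coordinate vectors. After $k$ queries the adversary also keeps linear isometries
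$$\iota_x:V_x\oplus Z_k\to\mathbb R^n,\qquad\iota_y:V_y\oplus Z_k\to\mathbb R^n.$$
Suppose the next query is at $y\in\mathbb R^n$. The adversary extends both maps to $Z_{k+1}$ in such a way that $y=\iota_y(y',\zeta)$ for some $y'\in V_y$ and $\zeta\in Z_{k+1}$. It computes the answer $g$ to $y'$ as in Step 1, extends $\iota_x$ to the enlarged $V_x$, and returns $\iota_x(g,\zeta)$. Queries at $x$ are symmetric.

At the end it uses $Z_{N+1}$ to bring $\hat x$ and $\hat y$ into the ranges. It then extends the maps to isometries of $X\oplus Z$ and $Y\oplus Z$ onto $\mathbb R^n$. None of this depends on the sign.

The games with matrix $\iota_x(E\oplus I_Z)\iota_y^{-1}$ and saddle point $(\iota_x(x^*,0),\iota_y(y^*,0))$ reproduce all the answers. So the deterministic method has this same run on both. The saddle points have no component in $Z$, and the conclusions of Step 4 are unchanged. $\square$

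### B.2 Proof of Theorem 3.2: Optimal deterministic methods

In the setting of Theorem 3.1,
$$\|\hat z-z_+\|^2=\|\hat z-z_-\|^2+\|z_+\|^2-\|z_-\|^2\ge\|z_+\|^2-\|z_-\|^2.\tag{B.6}$$
For $N=2T$ the right side is at least $\operatorname{sech}^2(T\theta)\|z_+\|^2$. This is the distance bound.

For the gradient bound, append two queries at $\hat x$ and $\hat y$ to the method. Apply Theorem 3.1 with $N=2T+2$ and any $\kappa>1$. The last two answers agree, so $\nabla f_-(\hat z)=\nabla f_+(\hat z)$. By (B.6),
$$\|\nabla f_-(\hat z)\|^2\ge\kappa^{-2}\|\hat z-z_+\|^2\ge\frac{\tanh^2\theta}{\sinh^2((T+1)\theta)}\,\|z_-\|^2.$$
Letting $\theta\to0$ gives $(T+1)^{-2}$. Attainment for even $T$ is Theorem 2.2. $\square$

## C Proofs in Section 4

### C.1 Proof of Theorem 4.1: Randomized lower bound

For $R\in\mathcal R_T$ we have $\det R(\sigma)=\psi(\sigma^2)$ with $\deg\psi\le T$ and $\psi(0)=1$. Also $\frac12\|R\|_F^2\ge|\det R|$. Apply Theorem 2.1 with $\sigma_j=\sqrt{s_j}$ and the probabilities of Lemma 2.1, in cases (iii) and (i) with $k=T$. $\square$

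### C.2 Proof of Lemma 4.1: Choosing the parameters

Put $N=2T$, and write $\check h(\lambda)=h(-\lambda)$ for a polynomial $h$.

**Factorization** We use the classical spectral factorization. A nonzero polynomial $\Psi(s)$ that is nonnegative on $[0,\infty)$ is a positive constant times a product of factors $s+a^2$ with $a\ge0$, and $(s-r)(s-\bar r)$ with $r$ nonreal or positive. Replace the constant with its square root, and the factors with
$$\lambda+a\qquad\text{and}\qquad\lambda^2+\sqrt{2|r|-2\operatorname{Re}r}\;\lambda+|r|.$$
The resulting polynomial $h$ has nonnegative coefficients and the same degree as $\Psi$, and $h\check h=\Psi(-\lambda^2)$.

If $h(0)\ne0$, every coefficient of even index up to $\deg h$ is positive. To see this, multiply the linear factors in pairs and discard the odd terms of each resulting factor.

Let $h_\pm$ be obtained in this way from $\Psi=(\Phi\pm\Delta)/2$. They have degree $N$ and the same leading coefficient. Moreover $h_+(0)=1$, and $h_-$ has a simple zero at $0$ because $\Phi'(0)\ne\Delta'(0)$. Put $p=h_++h_-$ and $q=h_+-h_-$. Then $p(0)=q(0)=1$, $\deg q<\deg p=N$, and
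$$p\check p+q\check q=2\Phi(-\lambda^2),\qquad p\check q+\check pq=2\Delta(-\lambda^2).\tag{C.1}$$
The observation on even coefficients, applied to $h_+$ and to $h_-/\lambda$, shows that all coefficients $p_0,\dots,p_N$ of $p$ are positive.

**Step sizes** Let $P_k(\lambda)=\sum_{j\ge k}p_j\lambda^{j-k}/p_k$. Then $P_N=1$, $P_0=p$ and $P_k=1+(p_{k+1}/p_k)\lambda P_{k+1}$. Choose
$$\alpha_t=\frac{p_{N-2t+2}}{p_{N-2t+1}},\qquad\beta_t=\frac{p_{N-2t+1}}{p_{N-2t}}.$$
Let $A=\begin{bmatrix}0&-E\\E^\top&0\end{bmatrix}$ and $e=z^{(0)}-z^*=-z^*$. Subscripts $x$ and $y$ denote the two blocks of a vector. Induction in (4.1) gives
$$x^{(t)}-x^*=\big(P_{N-2t+1}(A)e\big)_x,\qquad y^{(t)}-y^*=\big(P_{N-2t}(A)e\big)_y\qquad(1\le t\le T).$$
For (4.2) the same holds with $x$ and $y$ exchanged.

**Weights** Expand $q/p=\sum_{k\ge1}g_k\lambda^{-k}$ at infinity. By (C.1), the even part of this series is $\Delta(-\lambda^2)/(p\check p)=O(\lambda^{-N})$. Hence $g_k=0$ for even $k<N$. Taking polynomial parts in $q=\sum_kg_k\lambda^{-k}p$ gives
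$$q=\sum_{k=1}^Ng_kp_kP_k=\gamma_0+\sum_{t=1}^T\gamma_tP_{N-2t+1},$$
where $\gamma_0=g_Np_N$ and $\gamma_t=g_{N-2t+1}p_{N-2t+1}$. Setting $\lambda=0$ shows that these weights sum to one.

**The error** The vector $\hat z-z^*$ equals $((q(A)e)_x,(p(A)e)_y)$ on heads and $((p(A)e)_x,(q(A)e)_y)$ on tails. Let $K=I$ or $K=S=-A^2$. Then $K$ is block diagonal and commutes with $A$, and $A^\top=-A$. By (C.1),
$$\mathbb E\langle\hat z-z^*,K(\hat z-z^*)\rangle=\tfrac12\big\langle e,K\,(p\check p+q\check q)(A)\,e\big\rangle=\langle e,K\Phi(S)e\rangle.$$
The two choices of $K$ give the two claims. $\square$

### C.3 Proof of Theorem 4.2: Optimal gradient error

Write $\chi=\chi_T$, and put
$$Y=\frac{1+\chi}{1-\chi}=\cot^2\frac\pi{4T},\qquad\tau=T\tan\frac\pi{4T},\qquad\nu=\frac1Y\Big(\tau-\frac12-\frac1{2Y}\Big),\qquad\eta=\frac\chi{2(1+\chi)}.$$
The quantities $Y$, $\tau$ and $\eta$ are monotone in $T$, and $\tau$ decreases to $\pi/4$. For $T\ge8$ this gives
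$$Y>103,\quad0.785<\tau<0.788,\quad0.28<\nu Y<0.29,\quad0<\nu<0.003,\quad\eta>0.247.$$
Note that $\varepsilon_T=1/(\tau Y)=\tau/T^2$. This is less than $(T+1)^{-2}$ because $\tau<(8/9)^2$.

We use the variable $u=Ys$ and write $d(u)=d_T(s)=-C_T(\chi-(1-\chi)u)$. Then $d(0)=0$, $d'(0)=\tau$ and $d(-1)=-1$. Also $|d|\le1$ on $[0,Y]$ and $|d|\ge1$ on $[Y,\infty)$. Define
$$r(u)=1+(1-\tau)u+\nu u^2,\qquad\ell(u)=\frac{r(u)}{1+u},\qquad F=1-(1-d^2)\,\ell.$$
Since $1+u$ divides $1-d^2$, $F$ is a polynomial of degree $2T+1$. It satisfies $F(0)=0$, $F'(0)=\tau$, and $F\le1$ on $[0,Y]$.

We show that
$$F-|d|=(1-|d|)\big(1-(1+|d|)\ell\big)\ge0\qquad\text{on }[0,\infty).\tag{C.2}$$

- **Case $u\ge2$.** The convex quadratic $r(u)-(1+u)/2$ has the roots $Y$ and $1/(2\nu Y)<2$. Hence $0<\ell\le\frac12$ on $[2,Y]$ and $\ell\ge\frac12$ on $[Y,\infty)$. Both factors in (C.2) are nonnegative on the first interval, and both are nonpositive on the second.

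- **Case $0\le u\le2$.** We have $d(u)=\tau u\prod_j(1-u/u_j)$, where the $u_j$ are real and the smallest is $4\chi(1+\chi)>2$. The Chebyshev differential equation gives $(1-\chi^2)C_T''(\chi)=\chi C_T'(\chi)$, so $\sum_j1/u_j=-d''(0)/(2d'(0))=\eta$. Therefore $0\le d\le\tau ue^{-\eta u}$. Moreover $r\le1+0.221u\le e^{0.221u}$, which yields $d\,r\le\tau ue^{-0.026u}\le\tau u(1-0.013u)$. It follows that
$$(1+u)\big(1-(1+d)\ell\big)=\tau u-\nu u^2-d\,r\ge(0.013\tau-\nu)u^2\ge0.007u^2.$$

This proves (C.2). The last estimate also shows that the zero of $F-d$ at $0$ has order exactly two. Hence
$$\Phi(s)=\frac{F(Ys)}{\tau Ys},\qquad\Delta(s)=\frac{d(Ys)}{\tau Ys}$$
satisfy the hypotheses of Lemma 4.1. The resulting gradient error is at most $\max_{[0,1]}s\Phi(s)\le1/(\tau Y)=\varepsilon_T$. The lower bound is Theorem 4.1. $\square$

### C.4 Proof of Theorem 4.3: Optimal distance error

Throughout, $T$ is large and the implied constants depend only on $\kappa$. Put $\delta=T^{-3/2}$ and use the variable $u=t(s)/(1+\delta)$. Then $s\ge0$ corresponds to $u\le u_0:=\cosh(2\theta)/(1+\delta)$, and $s\in[\kappa^{-2},1]$ corresponds to $|u|\le1/(1+\delta)$.

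The point $u_0>1$ stays bounded away from $1$. With $d=C_T(u)$ and $d_0=C_T(u_0)$, we therefore have $d_0=(1+O(T\delta))\cosh(2T\theta)$. Define the polynomials
$$V=\frac{d^2-1}{T^2(u^2-1)}\ge0,\qquad F=1+\frac{d^2-1}{1+d_0}+4\,\frac{u_0-u}{u_0-1}\,V.$$
Then $\deg F=2T$, $F(u_0)=d_0$, and
$$F-|d|=4\,\frac{u_0-u}{u_0-1}\,V-(|d|-1)\,\frac{d_0-|d|}{1+d_0}.\tag{C.3}$$
We show that (C.3) is nonnegative for $u\le u_0$. Let $u_1=(1+u_0)/2$.

- **Case $|u|\le1$.** The first term is nonnegative and the subtracted term is nonpositive.

- **Case $|u|>1$ and $u\le u_1$.** Write $|u|=\cosh\phi$. For $T\ge2$,
$$|d|+1=2\cosh^2(T\phi/2)\ge2\sinh^2(T\phi/2)\ge\tfrac12T^2(u^2-1).$$
Hence $2V\ge|d|-1$. The first term of (C.3) is at least $2V$, and the subtracted term is at most $|d|-1$.

- **Case $u_1\le u\le u_0$.** Convexity of $C_T$ on $[1,\infty)$ gives $d_0-d\le C_T'(u_0)(u_0-u)\le Td_0(u_0-u)/\sqrt{u_0^2-1}$. Thus
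$$F-d\ge(u_0-u)(d-1)\left(\frac{4(d+1)}{T^2(u_0-1)(u_0^2-1)}-\frac T{\sqrt{u_0^2-1}}\right).$$
The last factor is positive for large $T$, because $d\ge C_T(u_1)$ grows exponentially. This also shows that the zero of $F-d$ at $u_0$ is simple.

So $\Phi=F/d_0$ and $\Delta=d/d_0$, as polynomials in $s$, satisfy the hypotheses of Lemma 4.1.

For $|u|\le1/(1+\delta)$ we have $d^2\le1$ and $1-u^2\ge\delta$. Hence $V\le1/(T^2\delta)=T^{-1/2}$ and $F\le1+O(T^{-1/2})$ there. The distance error is therefore at most
$$\max_{[\kappa^{-2},1]}\Phi\le\frac{1+O(T^{-1/2})}{d_0}=\big(1+O(T^{-1/2})\big)\operatorname{sech}(2T\theta).$$
Theorem 4.1 gives the matching lower bound, and $\cosh(2T\theta)=2\cosh^2(T\theta)-1$ gives the second form of the statement. $\square$
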